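# Element-wise Finite-Time Optimization with Momentum Breaks the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Element-wise finite-time optimizers apply a fractional power $p\in(0,1)$ to each coordinate of a momentum buffer. They were proposed for losses with heterogeneous curvature, but their known discrete-time guarantees are no better than those of gradient descent. We prove that they can converge polynomially faster than Nesterov's method. On a problem with condition number $\kappa$ that becomes well conditioned under an unknown diagonal scaling, the coefficient of $\log(1/\varepsilon)$ in the iteration count scales as $\kappa^{(1+p)/4}$ in place of $\sqrt\kappa$. For a suitable $p$ it scales as $\kappa^{1/4}\log\kappa$. The method keeps one buffer and no second-moment estimate, because the chattering of the explicit scheme supplies the preconditioner.

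With a one-bit restart rule, this rate holds from every starting point, after a polynomial burn-in, for smooth Polyak–Łojasiewicz objectives with a unique minimizer and a Lipschitz Hessian. For quadratics with entrywise nonnegative Hessians, a predetermined schedule removes both the restarts and the burn-in. This separates the method from all gradient-span methods. We also show that no linear momentum filter has a better exponent of local contraction.

## 1 Introduction

The cost of first-order optimization is governed by the condition number $\kappa$. Gradient descent needs about $\kappa$ iterations per digit of accuracy, and momentum lowers this to $\sqrt\kappa$ (Polyak, 1964; Nesterov, 1983). In high dimension no method that moves in the span of its past gradients can do better. This barrier also binds discretized fixed-time gradient flows (Budhraja et al., 2022), which only rescale the gradient by a function of its norm.

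The paper *Scalable Element-wise Finite-Time Optimization for Deep Neural Networks*, called the EFT paper below, leaves the span by applying the power to each coordinate. With a single power, its momentum method EFToM is

$$m_k=\beta m_{k-1}+(1-\beta)\nabla\mathcal L(w_k),\qquad w_{k+1}=w_k-\eta_k\,\phi(m_k),\qquad \phi(z)=\operatorname{sign}(z)\odot|z|^p. \tag{1}$$

The case $\beta=0$ is called EFT, and the limit $p\to0$ is Signum. The authors argue that (1) copes with heterogeneous curvature without Adam's second buffer. Their discrete theory, however, gives only an $O(k^{-1/2})$ bound that does not improve with momentum. This leaves the question:

*Can an element-wise finite-time method, run with explicit steps, provably beat the $\sqrt\kappa$ rate?*

We show that it can. Since $\phi$ has infinite slope at zero, the iterates oscillate. The slope of $\phi$ at each coordinate's amplitude then acts as a coordinate-wise learning rate. The difficulty is to preserve this oscillation while $\beta$ is close to one and the step size decays at the accelerated rate. The amplitudes follow a nonconvex potential, which may have degenerate critical points and has unbounded curvature wherever an amplitude vanishes. Our contributions are as follows.

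1. **A global fourth-root rate.** Restarted EFToM attains the accelerated rate of a diagonal preconditioner that it never computes (Theorem 1). No convexity, diagonal dominance or genericity is assumed.
2. **A separation from all gradient-span methods.** For quadratics with nonnegative Hessians, a learning-rate warm-up followed by exponential decay gives the same rate with only logarithmic overhead (Theorem 2).
3. **Optimality of the exponent for local contraction.** No linear filter improves the exponent $(1+p)/4$. With a norm-based power the exponent returns to $1/2$ (Theorem 3).

## 2 Related Work

**Deep Learning Optimization:** The element-wise power step goes back to the Powerball method (Yuan et al., 2019). Sign methods are usually analyzed by a descent lemma in the $\ell_\infty$ geometry (Bernstein et al., 2018; Balles et al., 2020). Square-root gains for sign descent are known on diagonal problems (Xiao et al., 2024; Kunstner & Bach, 2025).

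The closest result for coupled Hessians is by Das et al. (2024). For a variant of Adam without momentum on quadratics, they obtain $\tilde O\big((d\bar\kappa)^{3/2}\sqrt{\kappa_{\rm diag}}\big)$ iterations with constant probability. Here $\bar\kappa$ is the condition number after Jacobi scaling, and $\kappa_{\rm diag}$ is the condition number of the diagonal. When $\bar\kappa$ is bounded, this is still a square root of $\kappa$.

The view of oscillation as preconditioning appears in the central-flow model of RMSProp (Cohen et al., 2025). Two-cycles of power updates on diagonal problems are described by Jawanpuria et al. (2026). Methods that explicitly search for and store a diagonal preconditioner can remove the polynomial dependence on the scaling altogether (Kunstner et al., 2023). Our subject is what (1) achieves with no such device.

**Finite-Time and Fixed-Time Optimization Theory:** Finite-time gradient flows were developed by Garg & Panagou (2021) and Budhraja et al. (2022). Momentum versions are studied in continuous time by Baranwal et al. (2022), Zhou et al. (2026) and Shi (2026). We know of no earlier guarantee for a discretization of such a flow that beats $\sqrt\kappa$ on general badly scaled, coupled Hessians.

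**Ideas Used in the Proofs:** We read momentum as over-relaxation, a classical link in linear algebra (Young, 1954). Safeguarding a Bregman over-relaxation by a Lyapunov function is done for Sinkhorn's algorithm by Thibault et al. (2021). Energy functions for period-two dynamics go back to Goles & Olivos (1980). Our algorithm combines adaptive restart (O'Donoghue & Candès, 2015), decay triggered by oscillation (Kesten, 1958) and geometric step sizes (Goffin, 1977). The warm-up in Theorem 2 emulates the nonlinear power method of Boyd (1974).

## 3 Problem Formulation and Theoretical Framework

We minimize $\mathcal L:\mathbb R^d\to\mathbb R$ using exact gradients $g_k=\nabla\mathcal L(w_k)$. The norm $\|\cdot\|$ is Euclidean. We divide the objective by its smoothness constant.

**Assumption 1.** *The function $\mathcal L$ has a unique minimizer $w^*$, with value $\mathcal L^*$, and:*

1. *$\nabla\mathcal L$ is $1$-Lipschitz;*
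2. *$\|\nabla\mathcal L(w)\|^2\ge\frac2\kappa(\mathcal L(w)-\mathcal L^*)$ for all $w$;*
3. *$\|\nabla\mathcal L(w)-H(w-w^*)\|\le M\|w-w^*\|^2$ for all $w$, where $H=\nabla^2\mathcal L(w^*)$.*

Condition 2 implies the quadratic growth bound $\mathcal L(w)-\mathcal L^*\ge\|w-w^*\|^2/(2\kappa)$ (Karimi et al., 2016). Hence $\kappa^{-1}I\preceq H\preceq I$. Let $\bar\kappa$ be the condition number of $\operatorname{diag}(H)^{-1/2}H\operatorname{diag}(H)^{-1/2}$.

**Definition 1** (Effective condition number). *Let $r_i=\sum_j|H_{ij}|$, $r=\max_ir_i$ and $P=\operatorname{diag}(r^pr_i^{1-p})$. Then $N$ is the least number with $P\preceq NH$.*

Since $P_{ii}\ge H_{ii}$, we have $N\ge1$.

**Lemma 1.** *(i) If each row of $H$ has at most $\nu\le d$ nonzero entries, then $N\le\sqrt\nu\,\kappa^{(1+p)/2}\bar\kappa^{(1-p)/2}$.*

*(ii) If $H$ is block diagonal, with blocks of size at most $\nu$ and condition number at most $\kappa_b$, then $N\le\sqrt\nu\,\kappa^p\kappa_b^{1-p}$.*

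*Proof.* (i) From $H^2\preceq H$ we get $r_i\le\sqrt{\nu H_{ii}}\le\sqrt\nu$. Thus $P_{ii}\le\sqrt\nu H_{ii}^{(1-p)/2}$. By Hölder's inequality,
$$v^\top Pv\le\sqrt\nu\,\big(v^\top\operatorname{diag}(H)v\big)^{(1-p)/2}\|v\|^{1+p}.$$
Now use $\operatorname{diag}(H)\preceq\bar\kappa H$ and $I\preceq\kappa H$.

(ii) On a block with extreme eigenvalues $\mu_b\le L_b$, we have $P_{ii}\le\sqrt\nu L_b^{1-p}\le\sqrt\nu\,\kappa_b^{1-p}\kappa^p\mu_b$. ∎

The speed-up cannot be inherited from a finite settling time of the momentum flow, because that flow has none.

**Proposition 1.** *Let $\Psi(m)$ be a positive combination of terms $\sum_i|m_i|^q$ with $1<q\le3$, and let $\alpha,\gamma>0$. A solution of*
$$\dot w=-\nabla\Psi(m),\qquad\dot m=\alpha\nabla\mathcal L(w)-\gamma m$$
*that does not start at $(w^*,0)$ never reaches it.*

*Proof.* Take the energy $E=\alpha(\mathcal L-\mathcal L^*)+\Psi$ of Maddison et al. (2018). Then $\dot E=-\gamma\langle m,\nabla\Psi(m)\rangle\ge-3\gamma E$, so $E(t)\ge e^{-3\gamma t}E(0)>0$. ∎

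Theorems 2 and 3 of the EFT paper therefore do not hold as stated. We use none of that paper's theorems.

## 4 Methodology

### 4.1 Element-wise Momentum with Restarts

We write (1) in terms of a scale $s_k>0$ and two scalars $(b_k,\lambda_k)$:

$$m_k=b_k\lambda_{k-1}m_{k-1}+(1+b_k)g_k,\qquad w_{k+1}=w_k-(1+\lambda_k)s_k^{1-p}\phi(m_k),\qquad s_{k+1}=\lambda_ks_k. \tag{2}$$

A **plain step** has $(b_k,\lambda_k)=(0,1)$. It is EFT with a constant learning rate.

A **momentum step** has $(b_k,\lambda_k)=(1-8\delta,\,1-\delta)$. Because $\phi$ is homogeneous, a constant factor in the buffer can be moved into the learning rate. A run of momentum steps is thus exactly (1), with $\beta=(1-8\delta)(1-\delta)$ and exponentially decaying $\eta_k$.

Fix $\bar p<1$, let $0<p\le\bar p$, and choose any $\delta$ with

$$0<\delta\le\frac{p}{16\sqrt N}. \tag{3}$$

An upper bound on $N$, such as Lemma 1, is enough for this choice. Set

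$$\theta=2\delta\Big(\frac{p\delta}{16\kappa}\Big)^{\frac1{1-p}},\quad R=2^{\frac1{1-p}}d,\quad B=5R\sqrt\kappa,\quad n=\Big\lceil\frac{\kappa B}p\Big\rceil,\quad\Gamma=\frac{d\kappa}\delta. \tag{4}$$

All constants in $O(\cdot)$ depend only on $\bar p$.

**Algorithm 1** (Restarted EFToM). Given $w_0$ and $s_0>0$:

1. Make $n$ plain steps.
2. At the current index $k$, test whether $\|g_k+\lambda_{k-1}m_{k-1}\|_\infty\le\theta s_k$.
3. If the test passes, make one momentum step and return to 2. Otherwise return to 1.

The test asks whether the new gradient is almost the negative of the buffer. Each coordinate checks its own entry, and only one bit is shared. Each step uses one gradient.

### 4.2 Main Convergence Result

**Theorem 1.** *There is a constant $c=c(\bar p)$ with the following property. Let Assumption 1 and (3) hold, and let $w_0$ be any point with $\mathcal L(w_0)-\mathcal L^*\le\Delta$. Run Algorithm 1 with $s_0=\Gamma^{-c}\min\{\sqrt\Delta,1/M\}$. Then the total number of plain steps is at most*
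$$k^*=\Gamma^{O(1)}(1+M\sqrt\Delta)^{1-p},$$
*and for every $k\ge k^*$,*
$$\mathcal L(w_k)-\mathcal L^*\le\Delta\,e^{-2\delta(k-k^*)}.$$

*Proof.* See Appendix B. ∎

Taking $\delta$ from Lemma 1 gives the following.

**Corollary 1.** *Algorithm 1 reaches accuracy $\varepsilon\le\Delta$ within*
$$k^*+\Big\lceil\frac8p\,\nu^{1/4}\,\kappa^{\frac{1+p}4}\,\bar\kappa^{\frac{1-p}4}\log\frac\Delta\varepsilon\Big\rceil$$
*iterations, where $k^*$ does not depend on $\varepsilon$. For $\kappa\ge e^2$ and $p=1/\log\kappa$, the coefficient of $\log(\Delta/\varepsilon)$ is $O\big((\nu\kappa\bar\kappa)^{1/4}\log\kappa\big)$. In the block-diagonal case it is $O\big(\nu^{1/4}\sqrt{\kappa_b}\log\kappa\big)$.*

**Remark 1.** The gain over $\sqrt\kappa$ is polynomial whenever $\nu\bar\kappa\le\kappa^{1-\Omega(1)}$. The language-model runs of the EFT paper use $p=0.2$ as their smaller exponent. For this value the dependence on $\kappa$ is $\kappa^{0.3}$ in general, and $\kappa^{0.1}$ for heterogeneous blocks.

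### 4.3 Removing the Restarts and the Burn-in

Entrywise nonnegative Hessians arise, for example, in least squares with nonnegative features. For them all scalars in (2) can be fixed in advance, so the coordinates share nothing.

**Theorem 2.** *There is a constant $c=c(\bar p)$ with the following property. Let $\mathcal L$ be quadratic, with $\kappa^{-1}I\preceq H\preceq I$ and $H_{ij}\ge0$. Let (3) hold, and let $\mathcal L(\tilde w)-\mathcal L^*\le\Delta$. Put*
$$s_0=3\kappa\sqrt\Delta,\qquad w_0=\tilde w+s_0\mathbf 1,\qquad J=\lceil c\log\Gamma\rceil,\qquad\tau_k=\Big(\frac{1+p}2\Big)^k\log(4d\kappa^2).$$
*Run (2) with $b_k=0$ and $\lambda_k=8e^{2\tau_k}/(1-p)$ for $k<J$, and with momentum steps for all $k\ge J$. Then*
$$\mathcal L(w_k)-\mathcal L^*\le\Gamma^{O(1)}\Delta\,e^{-2\delta k}\qquad(k\ge J).$$

*Proof.* See Appendix C. ∎

**Remark 2** (Separation). Consider these quadratics with $\nu$ and $\bar\kappa$ bounded. With $p=1/\log\kappa$, Theorem 2 reduces the error by a factor $\varepsilon$ in
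$$O\big(\kappa^{1/4}\log\kappa\,\log(d\kappa/\varepsilon)\big)$$
iterations in total.

For each $k<d$, the same class contains a diagonal problem on which every point of $w_0+\operatorname{span}\{g_0,Hg_0,\dots,H^{k-1}g_0\}$ has relative error at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}$. This is the sharpness of the Chebyshev bound for conjugate gradients (Greenbaum, 1979). Nesterov's method, conjugate gradients and norm-based fixed-time schemes thus need $\Omega(\min\{d,\sqrt\kappa\log(1/\varepsilon)\})$ iterations on the class.

### 4.4 Limits of Linear Momentum

A *linear-filter method* has the form
$$m_k=\sum_{j\le k}\beta_{kj}g_j,\qquad w_{k+1}=w_0-\sum_{j\le k}\eta_{kj}\phi(m_j),$$
with arbitrary predetermined real coefficients. This covers all learning-rate schedules and all linear momentum rules, applied before or after the power.

**Theorem 3.** *Let $1\le\omega\le\kappa$ with $\kappa>1$, and put $N_0=\kappa^{(1+p)/2}\omega^{(1-p)/2}$. There is a family of quadratics on $\mathbb R^2$ with $H_{ij}\ge0$, $\kappa^{-1}I\preceq H\preceq I$ and $\bar\kappa\le8\omega$, and there is a line, with the following property.*

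*A linear-filter method started on the line has the same trajectory on all members of the family. If $m_0,\dots,m_{k-1}\ne0$ along it, then for some member the Jacobian $\partial w_k/\partial w_0$ has an eigenvalue of modulus at least*
$$\Big(\frac{\sqrt{N_0}-1}{\sqrt{N_0}+1}\Big)^k.$$

*If $\phi(m)$ is replaced by $\psi(\|m\|)m$ with $\psi\in C^1(0,\infty)$, the same holds for a diagonal family, with $\kappa$ in place of $N_0$.*

*Proof.* See Appendix D. ∎

Both exponents match Corollary 1. The theorem bounds how fast neighboring trajectories approach each other. It is not an oracle lower bound on the error.

## 5 Discussion

The burn-in of Theorem 1 is a polynomial of high degree, so for general Hessians the gain lies in the coefficient of $\log(1/\varepsilon)$. Theorem 2 has no such term, but its warm-up temporarily raises the loss by a polynomial factor. We do not know whether the restarts or the burn-in can be removed for all Hessians. Our results concern exact gradients and a single power, and we report no experiments.

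## 6 Conclusion

The flow behind EFToM does not converge in finite time, yet its explicit discretization has a provable advantage. Its oscillation encodes a diagonal preconditioner, and momentum takes the square root of the resulting condition number. On badly scaled problems, the two effects together give a fourth root with one buffer.

## A Essential Mathematical Tools

Let $K(z)=\frac1{1+p}\sum_i|z_i|^{1+p}$, so that $\nabla K=\phi$. Its Bregman divergence is
$$D(x,y)=K(x)-K(y)-\langle\phi(y),x-y\rangle\ge0.$$
Note that $D(x,y)+D(y,x)=\langle\phi(x)-\phi(y),x-y\rangle$.

**Lemma 2.** *If $|x_i|,|y_i|\le Y_i$ with $Y_i>0$, then $D(x,y)\ge\frac p2\sum_iY_i^{p-1}(x_i-y_i)^2$. For all $x,y$, we have $\langle\phi(x)-\phi(y),x-y\rangle\le\frac4pD(x,y)$.*

*Proof.* It suffices to treat $d=1$. The first claim holds because $\phi'\ge pY^{p-1}$ on $[-Y,Y]$.

For the second, take $Y=\max(|x|,|y|)>0$. If $x,y$ have the same sign, then $|\phi(x)-\phi(y)|\le Y^{p-1}|x-y|$. Otherwise $|\phi(x)-\phi(y)|\le2Y^p\le2Y^{p-1}|x-y|$. Combine this with the first claim. ∎

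The next lemma allows momentum close to one. It says that a damped reflection lowers $D$, except near the singularity of $\phi$. There the increase is small compared with the squared change of $\phi$.

**Lemma 3** (Reflection inequality). *Let $0<\sigma\le1$, $b=1-\sigma$ and $\|\rho\|_\infty\le\theta$. Put $v=\phi(x+b\rho)-\phi(x-\rho)$. Then*
$$D(x,x+b\rho)-D(x,x-\rho)\le-\frac\sigma4\langle v,\rho\rangle+\frac2p\Big(\frac{4\theta}\sigma\Big)^{1-p}\|v\|^2.$$

*Proof.* Again take $d=1$, with $\rho\ne0$. Since $\partial_yD(x,y)=(y-x)\phi'(y)$, the left side equals $\rho^2\int_{-1}^bt\,\phi'(x+t\rho)\,dt$. Also $v\rho=\rho^2\int_{-1}^b\phi'(x+t\rho)\,dt$. So the left side is $\bar t\,v\rho$, where $\bar t$ is the mean of $t\in[-1,b]$ under the weight $\phi'(x+t\rho)$.

Suppose first that $|x+t\rho|\ge2|\rho|/\sigma$ on $[-1,b]$. Then the largest and smallest weights have ratio at most $1+\sigma$. The interval has midpoint $-\sigma/2$ and half-length $a\le1$. Therefore
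$$\bar t+\frac\sigma2\le\frac{\sigma a^2/2}{2a}\le\frac\sigma4,$$
which proves the claim.

Otherwise $|x+t\rho|\le4\theta/\sigma$ on the whole interval, so $|v|\ge p(4\theta/\sigma)^{p-1}|\rho|$. Since $\bar t+\sigma/4\le2$,
$$\Big(\bar t+\frac\sigma4\Big)v\rho\le2|v||\rho|\le\frac2p\Big(\frac{4\theta}\sigma\Big)^{1-p}v^2.\qquad∎$$

## B Proof of Theorem 1

### B.1 Rescaled Dynamics

Write $(z,z')_*=z^\top H^{-1}z'$, with norm $\|\cdot\|_*$. Then $\|z\|^2\le\|z\|_*^2\le\kappa\|z\|^2$. Define

$$x_k=\frac{(-1)^kg_k}{s_k},\qquad y_k=\frac{(-1)^km_k}{s_k},\qquad u_k=\phi(y_k),$$
$$\rho_k=x_k-y_{k-1},\qquad h_k=x_k-Hu_{k-1},\qquad e_k=Hu_k-x_k.$$

The test reads $\|\rho_k\|_\infty\le\theta$, and (2) becomes

$$y_k=x_k+b_k\rho_k,\qquad x_{k+1}=x_k+(1+\lambda_k^{-1})e_k+\zeta_k. \tag{5}$$

By Assumption 1, the remainder satisfies
$$\|\zeta_k\|\le M\big(\|w_k-w^*\|^2+\|w_{k+1}-w^*\|^2\big)/s_{k+1}.$$
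Since $e_k+h_k=H(u_k-u_{k-1})$ and $\phi$ is monotone,

$$T_k:=\langle u_k-u_{k-1},\rho_k\rangle=(e_k+h_k,\rho_k)_*\ge0. \tag{6}$$

If step $k$ is a momentum step, then step $k-1$ was either plain or passed its own test. In both cases

$$\|x_k-y_{k-1}\|_\infty\le\theta,\qquad\|x_{k-1}-y_{k-1}\|_\infty\le\theta. \tag{7}$$

Finally, $\delta\le1/16$ and the inequality $2^{-t}\le1/t$ give

$$\theta\le\tfrac{1-p}8\,\kappa^{-1/(1-p)}. \tag{8}$$

### B.2 Boundedness

Let $F_k=(\mathcal L(w_k)-\mathcal L^*)/s_k^2$. Then $2F_k/\kappa\le\|x_k\|^2\le2F_k$.

**Lemma 4.** *There is an index $k_1\le\frac{2\kappa}{1-p}(\sqrt\Delta/s_0)^{1-p}$ such that all steps $k\le k_1$ are plain. For $k\ge k_1$,*
$$F_k\le B^2/2,\qquad\|x_k\|,\|y_k\|\le B,\qquad\|\zeta_k\|\le3\kappa B^2Ms_k.$$

*Proof.* Hölder's inequality gives $\|\phi(z)\|\le d^{(1-p)/2}\|z\|^p\le\frac12\max(R,\|z\|)$. Smoothness gives

$$\|\lambda_kx_{k+1}+x_k\|\le(1+\lambda_k)\|u_k\|. \tag{9}$$

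At a momentum step $k$, use (7) and (9) at index $k-1$. Since $\theta\sqrt d\le R/2$, we get
$$\|y_{k-1}\|\le\tfrac12\max(R,\|y_{k-1}\|)+R/2.$$
Hence $\|y_{k-1}\|\le R$, and $\|x_{k-1}\|,\|x_k\|,\|y_k\|\le2R$. Every step is therefore of one of two kinds.

*(a) A step with $\|x_k\|,\|y_k\|\le2R$.* By (9), $\|x_{k+1}\|\le5R$. So $F_{k+1}\le B^2/2$.

*(b) A plain step with $\|x_k\|>2R$.* The descent lemma gives
$$F_{k+1}\le F_k-2\|x_k\|^{1+p}+2d^{1-p}\|x_k\|^{2p}\le F_k-\|x_k\|^{1+p}\le F_k-(2F_k/\kappa)^{(1+p)/2}.$$
By concavity, $F_k^{(1-p)/2}$ drops by at least $(1-p)/(2\kappa)$.

Let $k_1$ be the first index with $F_k\le B^2/2$. Earlier steps have $\|x_k\|>5R$ and are of kind (b), which bounds $k_1$. Both kinds preserve $F_k\le B^2/2$. A momentum step $k$ has $\|x_{k-1}\|\le2R$, so $k>k_1$. The bounds on $x_k$ and $y_k$ follow. Quadratic growth gives $\|w_k-w^*\|^2\le\kappa B^2s_k^2$, and hence the bound on $\zeta_k$. ∎

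We take $c$ large enough that $\|\zeta_k\|\le\theta$ for $k\ge k_1$.

### B.3 The Implicit Preconditioner

Put $A=r^{1/(1-p)}$ and $Z_i=r_iA^p$, so that $Z_i^{1-p}=P_{ii}$. Let $\mathcal Z=\{z:|z_i|\le8Z_i\text{ for all }i\}$. Lemma 2 and $P^{-1}\succeq H^{-1}/N$ give

$$D(z,z')\ge\frac p{16N}\|z-z'\|_*^2\qquad(z,z'\in\mathcal Z). \tag{10}$$

**Lemma 5.** *Let step $k$ be a momentum step satisfying (7), and let $\|\zeta_{k-1}\|,\|\zeta_k\|\le\theta$. Then $y_{k-1},y_k,x_k,x_{k+1}\in\mathcal Z$. This holds for any $\lambda_{k-1}>0$.*

*Proof.* By (5), $Hu_{k-1}$ is a convex combination of $x_{k-1}$ and $x_k-\zeta_{k-1}$. So (7) gives $\|y_{k-1}-Hu_{k-1}\|_\infty\le2\theta$. With $Y=\|y_{k-1}\|_\infty$,
$$Y\le rY^p+2\theta\le(1-p)A+pY+2\theta.$$
Since $r_i\ge1/\kappa$, (8) gives $\theta\le(1-p)Z_i/8\le(1-p)A/8$. Hence $Y\le5A/4$ and $\|y_k\|_\infty\le Y+2\theta\le2A$.

It follows that $|(Hu_{k-1})_i|,|(Hu_k)_i|\le2Z_i$. So the $i$-th entries of $y_{k-1},x_k,y_k$ have modulus at most $2Z_i+4\theta\le\frac52Z_i$. By (5) and $\lambda_k\ge15/16$,
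$$|x_{k+1,i}|\le\tfrac{16}{15}\cdot\tfrac52Z_i+\tfrac{31}{15}\cdot2Z_i+\theta\le8Z_i.\qquad∎$$

### B.4 Lyapunov Function

Let $W(x)=\frac12\|x\|_*^2-K(x)$ and $U(y)=pK(y)-\frac12\phi(y)^\top H\phi(y)$. Expanding both sides shows that

$$\mathcal E(x,y):=W(x)+D(x,y)=\tfrac12\|x-H\phi(y)\|_*^2+U(y). \tag{11}$$

Thus (5) over-relaxes $\mathcal E$ alternately in $y$ and in $x$. Define

$$\mathcal E_k=\mathcal E(x_k,y_{k-1}),\qquad\mathcal V_k=\mathcal E_k-\delta(h_k,\rho_k)_*+\frac\delta4\|h_k\|_*^2.$$

For $k>k_1$, Lemma 4 bounds all these vectors and energies by $\Gamma^{O(1)}$. We write $\approx$ and $\lesssim$ for relations that hold up to an error $\Gamma^{O(1)}Ms_k$, with exponent independent of $c$. For fixed $y_k$, both $\mathcal E_{k+1}$ and $\mathcal V_{k+1}$ are quadratic polynomials in $x_{k+1}$. So deleting $\zeta_k$ from (5) causes only such an error. From (5) and the two forms in (11),

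$$h_{k+1}\approx e_k/\lambda_k,\qquad\rho_{k+1}\approx(1+\lambda_k^{-1})e_k-b_k\rho_k, \tag{12}$$

$$\mathcal E_{k+1}-\mathcal E_k\approx D(x_k,y_k)-D(x_k,y_{k-1})+\tfrac12(\lambda_k^{-2}-1)\|e_k\|_*^2. \tag{13}$$

For quadratics these relations are exact.

**Lemma 6** (Momentum steps). *Under the hypotheses of Lemma 5, $\mathcal V_{k+1}\lesssim\mathcal V_k$.*

*Proof.* Drop the index $k$, and put $v=u_k-u_{k-1}$. By (6) and (12),
$$(h_{k+1},\rho_{k+1})_*-(h,\rho)_*\approx\frac{1+\lambda}{\lambda^2}\|e\|_*^2+\Big(1-\frac b\lambda\Big)(e,\rho)_*-T.$$
Combine this with (13), using $\frac12(\lambda^{-2}-1)=\delta(1+\lambda)/(2\lambda^2)$:
$$\mathcal V_{k+1}-\mathcal V_k\approx D(x,x+b\rho)-D(x,x-\rho)+\delta T-\delta\Big(1-\frac b\lambda\Big)(e,\rho)_*-\delta\frac{1+2\lambda}{4\lambda^2}\|e\|_*^2-\frac\delta4\|h\|_*^2.$$

We bound the terms on the right.

- Lemma 3 with $\sigma=8\delta$, and the choice of $\theta$ in (4), bound the difference of divergences by $-2\delta T+\frac\delta{8\kappa}\|v\|^2$.
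- Since $0\le1-b/\lambda\le8\delta$, the cross term is at most $\frac\delta2\|e\|_*^2+32\delta^3\|\rho\|_*^2$.
- The coefficient $(1+2\lambda)/(4\lambda^2)$ is at least $3/4$.

Therefore
$$\mathcal V_{k+1}-\mathcal V_k\lesssim-\delta\big(T-32\delta^2\|\rho\|_*^2\big)-\frac\delta4\Big(\|e\|_*^2+\|h\|_*^2-\frac{\|v\|^2}{2\kappa}\Big).$$

We have $y_k-y_{k-1}=(1+b)\rho$, and both points lie in $\mathcal Z$. So (10) and (3) give
$$T\ge\frac p{8N}\|\rho\|_*^2\ge32\delta^2\|\rho\|_*^2.$$
Also $\|e\|_*^2+\|h\|_*^2\ge\frac12\|Hv\|_*^2\ge\|v\|^2/(2\kappa)$. Both brackets are nonnegative. ∎

The next lemma shows that a block of $n$ plain steps pays for switching the momentum off. Put $D_k=D(x_k,y_{k-1})$. Lemmas 2 and 4 give

$$D_k\ge\frac p{2B}\|\rho_k\|^2\ge\frac p{2\kappa B}\|\rho_k\|_*^2\qquad(k>k_1). \tag{14}$$

**Lemma 7** (Plain steps). *Let steps $j,\dots,j'-1$ be plain, with $j>k_1$ and $j'-j\ge n$. Up to an error $(j'-j)\Gamma^{O(1)}Ms_j$:*

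*(i) $\mathcal V_{j'}\le\mathcal E_j-\sum_{k=j}^{j'-1}D_k$;*

*(ii) if step $j-1$ was a momentum step, then $\mathcal V_{j'}\le\mathcal V_j-\frac12\sum_{k=j}^{j'-1}D_k$.*

*Proof.* At a plain step $y_k=x_k$. So (12) and (13) give
$$h_{k+1}\approx e_k,\qquad\rho_{k+1}\approx2e_k,\qquad\mathcal E_{k+1}\approx\mathcal E_k-D_k.$$
In particular $\mathcal V_{j'}\lesssim\mathcal E_{j'}$, and (i) follows. At a plain step we also have $D_k\le T_k\le\frac4pD_k$, by Lemma 2.

For (ii), let $S=\sum_{j<k<j+n}T_k$. For each $k$ in this sum, (6) and (14) give
$$T_k\approx2(e_k+e_{k-1},e_{k-1})_*\ge\|e_{k-1}\|_*^2-\|e_k\|_*^2,\qquad\|e_{k-1}\|_*^2\lesssim\frac{\kappa B}{2p}T_k.$$
The sum has $n-1\ge\kappa B/(2p)$ terms. So the second relation gives some $k$ with $\|e_{k-1}\|_*^2\lesssim S$. Telescoping the first relation up to that index yields
$$\|e_j\|_*^2\lesssim2S\le\frac8p\sum_{j<k<j'}D_k.$$

By (6) and Young's inequality,
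$$\mathcal E_j-\mathcal V_j\le\delta T_j-\delta(e_j,\rho_j)_*\le\delta T_j+\frac{4\delta^2}p\|\rho_j\|_*^2+\frac p{16}\|e_j\|_*^2.$$
The first term is at most $4\delta D_j/p\le D_j/4$. Lemma 5 at step $j-1$ puts $x_j$ and $y_{j-1}$ in $\mathcal Z$. So (10) bounds the second term by $64N\delta^2D_j/p^2\le D_j/4$. The third term is $\lesssim\frac12\sum_{j<k<j'}D_k$. Inserting these bounds in (i) proves (ii). ∎

### B.5 Counting the Restarts

Let $k_0\le k_1+n$ be the first test time after $k_1$. Let $t$ be any later test time, and let $Q$ tests fail in $[k_0,t)$. By (14), a failed test at index $k$ has $D_k\ge a:=p\theta^2/(2B)$, and $a\ge\Gamma^{-O(1)}$.

Split $[k_0,t)$ into momentum steps and maximal runs of plain steps. Each run consists of whole blocks. Apply Lemma 6 to the momentum steps, Lemma 7(i) to a run starting at $k_0$, and Lemma 7(ii) to the other runs. Since $\mathcal E_{k_0},\mathcal V_{k_0}\le\Gamma^{O(1)}$, we get
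$$\mathcal V_t\le\Gamma^{O(1)}-\frac{aQ}2+\Gamma^{O(1)}M\sum_{k_0\le k<t}s_k.$$

The scale shrinks by $1-\delta$ at each momentum step and never grows. So the sum is at most $s_0(1/\delta+nQ)$. Since $Ms_0\le\Gamma^{-c}$, a large enough $c$ makes the last term at most $1+aQ/4$. As $\mathcal V_t\ge-\Gamma^{O(1)}$, we conclude that $Q\le\Gamma^{O(1)}$, uniformly in $t$.

The total number of plain steps is thus at most $k_1+n(1+\Gamma^{O(1)})$. Lemma 4 bounds this by the stated $k^*$. For $k\ge k^*$,
$$\mathcal L(w_k)-\mathcal L^*\le\tfrac12B^2s_k^2\le\tfrac12B^2s_0^2\,e^{-2\delta(k-k^*)}.$$
Finally, $B^2s_0^2\le\Delta$ for large $c$. ∎

## C Proof of Theorem 2

Here $\zeta_k=0$. We show that the warm-up nearly minimizes $\mathcal E$, and that afterwards the test can never fail.

**The minimum of the energy.** By (11), $\mathcal E^*:=\inf\mathcal E=\inf W=\inf U$. In the variable $u=\phi(y)$,
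$$U=\frac p{1+p}\sum_i|u_i|^{1+1/p}-\frac12u^\top Hu.$$
This function is coercive. Since $H_{ij}\ge0$, it does not increase when $u$ is replaced by $|u|$, so it has a nonnegative minimizer. No entry of that minimizer vanishes: as $1+1/p>2$ and $H_{ii}>0$, slightly raising a zero entry would lower $U$.

Put $G(y)=H\phi(y)$. Stationarity gives a positive vector $y^*=G(y^*)$ with $\mathcal E(y^*,y^*)=\mathcal E^*$. The fixed-point equation also gives $\|y^*\|_\infty\le A\le\Gamma^{O(1)}$.

**The warm-up.** On positive vectors use Thompson's metric $\operatorname{dist}(x,x')=\max_i|\log(x_i/x_i')|$. The map $G$ preserves order and is homogeneous of degree $p$. It is therefore a $p$-contraction in this metric. We claim that

$$x_k>0\quad\text{and}\quad\operatorname{dist}(x_k,G(x_k))\le\tau_k\qquad(k\le J). \tag{15}$$

We have $x_0=H\mathbf 1+\nabla\mathcal L(\tilde w)/s_0$, and the second term has norm at most $1/(2\kappa)$. Also $1/\kappa\le r_i\le\sqrt d$. So the entries of $x_0$ lie in $[1/(2\kappa),2\sqrt d]$, and those of $G(x_0)$ lie in $[1/(2\kappa^2),2d]$. This proves (15) for $k=0$.

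Assume (15) for some $k<J$. By (5), $x_{k+1}=G(x_k)+(G(x_k)-x_k)/\lambda_k$. Hence
$$\Big|\frac{x_{k+1,i}}{G(x_k)_i}-1\Big|\le\frac{\tau_ke^{\tau_k}}{\lambda_k}\le\min\Big\{\frac12,\frac{(1-p)\tau_k}8\Big\}.$$
Thus $x_{k+1}>0$ and $\operatorname{dist}(x_{k+1},G(x_k))\le(1-p)\tau_k/4$. The triangle inequality gives
$$\operatorname{dist}(x_{k+1},G(x_{k+1}))\le\frac{1-p}4\tau_k+p\Big(\tau_k+\frac{1-p}4\tau_k\Big)\le\tau_{k+1}.$$
This proves (15).

By contraction, $x_J$ and $y_{J-1}=x_{J-1}$ lie within distance $\tau_{J-1}/(1-p)$ of $y^*$. The vector $u_{J-1}$ lies at least as close to $\phi(y^*)$. Since $K(y)=\langle\phi(y),y\rangle/(1+p)$, the quantity $\mathcal V_J$ is a quadratic polynomial in $(x_J,y_{J-1},u_{J-1})$ with coefficients at most $\Gamma^{O(1)}$. Its value at $(y^*,y^*,\phi(y^*))$ is $\mathcal E^*$. Since $N\le\Gamma^2$ by (3), a large enough $c$ ensures that the following holds at $k=J$:

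$$\|\rho_k\|_\infty\le\theta,\qquad\mathcal V_k-\mathcal E^*\le\frac{p\theta^2}{32N}. \tag{16}$$

Moreover $\log(s_J/s_0)=\sum_{k<J}\log\lambda_k=O(\log\Gamma)$.

**The momentum phase.** Suppose (16) holds at indices $J,\dots,k$. Then (7) holds at $k$. Lemmas 5 and 6 give $y_k,x_k,x_{k+1}\in\mathcal Z$ and $\mathcal V_{k+1}\le\mathcal V_k$.

Let $X=\mathcal E_{k+1}-\mathcal E^*$. By the two forms in (11), together with (10),
$$X\ge\tfrac12\|h_{k+1}\|_*^2,\qquad X\ge\frac p{16N}\|\rho_{k+1}\|_*^2.$$
So $\delta|(h_{k+1},\rho_{k+1})_*|\le\delta\sqrt{32N/p}\,X\le X/2$. It follows that
$$\frac p{32N}\|\rho_{k+1}\|_\infty^2\le\frac X2\le\mathcal V_{k+1}-\mathcal E^*\le\frac{p\theta^2}{32N}.$$
Thus (16) holds for all $k\ge J$, and $x_k\in\mathcal Z$. Therefore
$$\mathcal L(w_k)-\mathcal L^*=\tfrac12s_k^2\|x_k\|_*^2\le\Gamma^{O(1)}\Delta\,e^{-2\delta(k-J)}.$$
Since $e^{2\delta J}\le\Gamma^{O(1)}$, the theorem follows. ∎

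## D Proof of Theorem 3

Let $t=\sqrt{\omega/\kappa}$, $y=(1,t)$, $u=\phi(y)$ and $\Lambda=\operatorname{diag}(1,t^{1-p})$, so that $\Lambda u=y$. For $\ell\in[1/N_0,1]$, take $\mathcal L(w)=\frac12w^\top H_\ell w$ with
$$H_\ell=\ell\Lambda+(1-\ell)\frac{yy^\top}{\langle y,u\rangle}.$$
Then $H_\ell u=y$, and $H_\ell v=\ell\Lambda v$ for a nonzero $v\perp y$. So $\Lambda^{-1}H_\ell$ has eigenvalues $1$ and $\ell$. Hence
$$\kappa^{-1}I\preceq\ell\Lambda\preceq H_\ell\preceq\Lambda\preceq I,\qquad\det H_\ell=\ell t^{1-p}.$$

The diagonal entries satisfy $(H_\ell)_{11}\le1$ and $(H_\ell)_{22}\le\ell t^{1-p}+t^2\le2\omega\ell t^{1-p}$. The Jacobi-scaled matrix therefore has trace $2$ and determinant at least $1/(2\omega)$. This gives $\bar\kappa\le8\omega$.

Start on the line $\mathbb Ru$. By induction, $w_k\in\mathbb Ru$ and $m_k=c_ky$, with values independent of $\ell$. If $c_j\ne0$, the derivative of $\phi$ at $m_j$ is $p|c_j|^{p-1}\Lambda^{-1}$. Hence $(\partial w_k/\partial w_0)v=\pi_k(\ell)v$, where
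$$\pi_0=1,\qquad\pi_{k+1}(\ell)=1-\ell\sum_{j\le k}\eta_{kj}\,p|c_j|^{p-1}\sum_{i\le j}\beta_{ji}\pi_i(\ell).$$

Each $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(0)=1$. By the extremal property of the Chebyshev polynomial $\mathsf T_k$,
$$\max_{1/N_0\le\ell\le1}|\pi_k(\ell)|\ge\mathsf T_k\Big(\frac{N_0+1}{N_0-1}\Big)^{-1}\ge\Big(\frac{\sqrt{N_0}-1}{\sqrt{N_0}+1}\Big)^k.$$

For the norm-based map, take $H_\ell=\operatorname{diag}(1,\ell)$ with $\ell\in[1/\kappa,1]$, and start on the first axis. Then $m_j=(c_j,0)$ is independent of $\ell$. The derivative of $\psi(\|m\|)m$ at $m_j$ multiplies $v=(0,1)$ by $\psi(|c_j|)$. The same recursion holds with this factor in place of $p|c_j|^{p-1}$, and the Chebyshev bound on $[1/\kappa,1]$ completes the proof. ∎
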